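\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{pro}[thm]{Problem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}[section]
\newtheorem{exa}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\tN}{\widetilde N}

\begin{document}

\title{Existence of Optimal Controls for Nonconvex Backward Stochastic
Systems Associated with L\'evy Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the existence of optimal controls, on the given probability space,
for backward stochastic differential equations (BSDEs) driven by Teugels
martingales and an independent Brownian motion. The control domain is compact,
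the generator is Lipschitz, and no convexity in the state is assumed. For
coefficients that depend on the jump integrand through finitely many integrals
and satisfy a Filippov--Cesari condition, we prove that every problem has an
optimal control if and only if the noise has no Brownian part and its L\'evy
measure is finite and atomless. For every other noise, existence fails for a
scalar linear system whose cost is uniformly convex in the control and the
martingale integrands. We then treat scalar systems without running cost, for
every noise and without a comparison theorem. The closure of the reachable set
is an interval whose ends solve a coupled pair of Lipschitz BSDEs. This gives
the optimal value, and it gives an optimal control whenever the generator is
weakly continuous in the jump integrand.
\end{abstract}

\section{Introduction}

A maximum principle describes an optimal control but does not provide one. For
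ordinary differential equations, existence comes from the theorem of Filippov
\cite{Fi62} and its extensions by Cesari \cite{Ce83}. These require a compact
control domain and convexity with respect to the control, and they allow a
nonconvex dependence on the state.

Nonlinear backward stochastic differential equations (BSDEs) were introduced by
Pardoux and Peng \cite{PP90} and extended to noise with jumps by Tang and Li
\cite{TL94}. Nualart and Schoutens \cite{NS00} represented the square-integrable
martingales of a L\'evy filtration by means of the Teugels martingales, and
Bahlali, Eddahbi and Essaky \cite{BEE03} solved BSDEs driven by these
martingales and a Brownian motion. The optimal control of such equations was
taken up by Tang and Zhang \cite{TZ10}. They proved a necessary maximum
principle for nonlinear systems, its sufficiency under convexity, and the
existence of an optimal control in the linear-quadratic case.

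The existence theorems for backward systems that we know of are of three kinds.
The first kind needs a linear equation and a convex cost functional; see
\cite{LZ01,BGM10,TZ10,SW19,SWX21}. The second allows nonlinear equations but
produces the control on a new probability space \cite{BLRT10,BGM11}. The third
concerns scalar equations, for which one optimizes the generator pointwise and
applies the comparison theorem \cite{KPQ97,QS13}. In the presence of jumps,
comparison is false for general Lipschitz generators \cite{BBP97}, so an
additional monotonicity condition is needed. The recent dynamic programming
principle for Teugels martingales \cite{LMT26} also rests on comparison.

This paper determines the L\'evy noises for which Filippov's theorem is true
for backward systems on the given space. We consider compact control domains and
Lipschitz generators. The coefficients may depend on the jump integrand through
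finitely many, possibly nonlinear, integrals against the L\'evy measure, and
they satisfy a Filippov--Cesari condition (Assumptions \ref{ass:1} and
\ref{ass:2}). We prove that \emph{all such problems have optimal controls if and
only if the noise is compound Poisson with an atomless jump law} (Corollary
\ref{cor:main}). There are two obstructions. With a Brownian part or infinitely
many jumps, a minimizing sequence can split the state in a vanishing time. With
an atom, it can let the position after a jump oscillate as a function of the
jump time. In particular, the theorem fails for the Poisson process but holds
when the jump sizes are uniformly distributed on an interval.

Our second result concerns scalar equations without running cost. It holds for
every noise and every Lipschitz generator, and it needs neither convexity nor
comparison. In this generality, optimizing the generator pointwise gives a wrong
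value. We show that the largest and the smallest reachable values together solve
a coupled pair of Lipschitz BSDEs, and that the reachable sets are closed exactly
when the extrema defining this pair are attained (Theorem \ref{thm:bellman}).
Optimal controls therefore exist whenever the generator involves only finitely
many Teugels coordinates. We also find all L\'evy measures for which no such
restriction is needed (Theorem \ref{thm:scalar}).

Several ideas come from earlier work. The use of atomless signals to convexify a
set of continuation values, and the construction of a strategy from a set that
generates itself, are familiar in discrete-time games \cite{APS90,MP03}. The
reduction of a BSDE driven by a marked point process to ordinary differential
equations is taken from \cite{CFJ16}. Reachable sets serve as a substitute for
comparison in \cite{KMZ17}, for Brownian systems. Coupled upper and lower bounds
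for ordinary differential equations without monotonicity go back to M\"uller
\cite{Mu27}.

Section 2 fixes the notation and recalls three known results. Section 3 states
the problem and proves a closure lemma. Section 4 contains the existence theorem
and its converse, and Section 5 deals with scalar systems.

\section{Notation and preliminaries}

Let $W$ be a $d$-dimensional Brownian motion, $d\ge0$, and let $L$ be an
independent real L\'evy process with Gaussian coefficient $\sigma\ge0$ and
L\'evy measure $\nu$. As usual, $\int_{|x|>1}e^{a|x|}\nu(dx)<\infty$ for some
$a>0$. The filtration $\{\F_t\}_{0\le t\le T}$ is the usual augmentation of the
one generated by $(W,L)$. We say that the noise is \emph{compound Poisson} if
\[
d=0,\qquad \sigma=0,\qquad \nu(\R)<\infty .
\]
The deterministic case $\nu=0$ is included.

Let $N$ be the jump measure of $L$, let $\tN$ be the compensated measure, and
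let $\sigma B$ be the Brownian part of $L$. If $p_0,p_1,\dots$ are the
orthonormal polynomials of $x^2\nu(dx)+\sigma^2\delta_0(dx)$, the Teugels
martingales \cite{NS00} are
\[
H^i(t)=\sigma p_{i-1}(0)B(t)+\int_0^t\!\!\int xp_{i-1}(x)\tN(ds,dx).
\]
The polynomials are complete because of the exponential moment. Hence
\[
(z^i)_{i\ge1}\longmapsto
\Big(\sigma\sum_iz^ip_{i-1}(0),\ \sum_iz^ixp_{i-1}(x)\Big)
\]
is an isometry onto $\R\times L^2(\nu)$, or onto $L^2(\nu)$ if $\sigma=0$. We use
this identification throughout. When $\sigma>0$ we append $B$ to $W$. The
martingale term $\sum_iq^idW^i+\sum_iz^idH^i$ of \cite{TZ10} then takes the form
$q\,dW+\int z(x)\tN(dt,dx)$, and each Teugels coordinate $z^i$ is a continuous
linear functional of the new pair $(q,z)$.

The following notation will be used.
\begin{itemize}
\item $E_t$ is the conditional expectation given $\F_t$, and $\mathscr P$ is the
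predictable $\sigma$-field.
\item $\|\cdot\|$ and $\|\cdot\|_1$ are the norms of $L^2(\nu)$ and $L^1(\nu)$,
and $a_\pm=\max(\pm a,0)$.
\item $S^2$ is the space of adapted c\`adl\`ag processes with
$E\sup_t|y(t)|^2<\infty$.
\item $M^2$ is the space of predictable processes, with values in a given
separable Hilbert space, that are square integrable for $dt\otimes dP$.
\item $C$ is a constant whose value may vary.
\end{itemize}

Consider the $\R^n$-valued BSDE
\begin{equation}\label{eq:bsde}
dy(t)=-f(t,y(t),q(t),z(t))dt+q(t)dW(t)+\int z(t,x)\tN(dt,dx),\qquad y(T)=\xi .
\end{equation}

\begin{lem}[\cite{TL94,BBP97}, solvability and stability]\label{lem:bsde}
Let $\xi\in L^2(\F_T)$, and let $f$ be predictable and uniformly Lipschitz in
$(y,q,z)$, with $f(\cdot,0,0,0)\in M^2$. Then \eqref{eq:bsde} has a unique
solution in $S^2\times M^2\times M^2$. If $(\bar y,\bar q,\bar z)$ is the
solution for other such data $(\bar\xi,\bar f)$, then
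\begin{multline*}
|y(t)-\bar y(t)|^2+E_t\int_t^T\big(|y-\bar y|^2+|q-\bar q|^2+\|z-\bar z\|^2\big)ds\\
\le CE_t\Big[|\xi-\bar\xi|^2+\int_t^T|(f-\bar f)(s,\bar y,\bar q,\bar z)|^2ds\Big],
\end{multline*}
where $C$ depends only on $T$ and the Lipschitz constant.
\end{lem}

Uniqueness persists among solutions for which $|y|^2$ is of class (D) and
$\int_0^T(|q|^2+\|z\|^2)dt<\infty$ a.s. Indeed, let $y$ and $\bar y$ be two of
them. For large $\beta$, It\^o's formula shows that $e^{\beta t}|y-\bar y|^2$ is
a local submartingale. It is of class (D) and vanishes at $T$, so it is zero.

\begin{lem}[{\cite[Chapter III]{CV77}}, measurable selection]\label{lem:sel}
Let $(S,\mathscr S,\pi)$ be a finite measure space, $\mathbb X$ a Polish space
and $G\in\mathscr S\otimes\mathscr B(\mathbb X)$. The projection of $G$ on $S$
belongs to the completion of $\mathscr S$. If it has full measure, there is an
$\mathscr S$-measurable map $g$ with $(s,g(s))\in G$ for $\pi$-a.e.\ $s$.
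\end{lem}

A measurable map into $L^1(\nu)$ or $L^2(\nu)$ will always be identified with a
jointly measurable representative.

\begin{lem}[\cite{Au65,CV77}, Lyapunov--Aumann theorem]\label{lem:aumann}
Let $\nu$ be finite and atomless, and let $\mathcal K(x)$ be a measurable family
of nonempty compact subsets of a Euclidean space. Let $\Phi(x,v)\in\R^k$ be
measurable in $x$ and continuous in $v$, with
$\max_{v\in\mathcal K(x)}|\Phi(x,v)|$ integrable. Then
\[
\Big\{\int\Phi(x,\chi(x))\nu(dx):\ \chi\text{ measurable},\
\chi(x)\in\mathcal K(x)\ \nu\text{-a.e.}\Big\}
\]
is compact and convex, and its support function is
$p\mapsto\int\max_{v\in\mathcal K(x)}\langle p,\Phi(x,v)\rangle\nu(dx)$.
\end{lem}

\section{Formulation of the problem and preliminary lemmas}

Let $U$ be a nonempty compact subset of a Euclidean space, and let $\mathcal A$
be the set of $U$-valued predictable processes. For $u\in\mathcal A$ the state
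equation is
\begin{equation}\label{eq:state}
dy(t)=-f(t,y(t),q(t),z(t),u(t))dt+q(t)dW(t)+\int z(t,x)\tN(dt,dx),\quad y(T)=\xi,
\end{equation}
and the cost is
\[
J(u)=E\int_0^Tl(t,y(t),q(t),z(t),u(t))dt+\phi(y(0)).
\]
Since $y(0)$ is deterministic, we take $\phi$ deterministic.

\begin{ass}\label{ass:1}
The terminal value $\xi$ is in $L^2(\F_T;\R^n)$ and $\phi$ is continuous. The
maps $f$ and $l$ are measurable for the product of $\mathscr P$ with the Borel
$\sigma$-field, and continuous in $(y,q,z,u)$. There are $K>0$ and
$\alpha\in M^2$ such that
\begin{gather*}
|f(t,y,q,z,u)-f(t,\bar y,\bar q,\bar z,u)|
\le K\big(|y-\bar y|+|q-\bar q|+\|z-\bar z\|\big),\\
|f(t,0,0,0,u)|\le\alpha(t),\qquad
|l(t,y,q,z,u)|\le K\big(\alpha(t)^2+|y|^2+|q|^2+\|z\|^2\big).
\end{gather*}
\end{ass}

\begin{ass}[Filippov--Cesari condition]\label{ass:2}
For each fixed $(t,\omega)$ one can write
\[
(f,l)(t,y,q,z,u)=(\hat f,\hat l)(y,q,w,u),\qquad
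w=\int g(x,y,z(x))\nu(dx)\in\R^k,
\]
with $k,g,\hat f,\hat l$ depending on $(t,\omega)$, so that the following hold.

(i) The maps $\hat f,\hat l$ are continuous. The map $g(x,y,v)$ is measurable in
$x$ and continuous in $(y,v)$, and $|g(x,y,v)|\le C|v|^2+\beta(x)(1+|y|^2)$ for
some $C$ and some $\beta\in L^1(\nu)$.

(ii) For every $y$, the set
$\{(q,w,\hat f(y,q,w,u),r):\ q,w\text{ arbitrary},\ u\in U,\ r\ge\hat l(y,q,w,u)\}$
is convex.
\end{ass}

For example, subject to the continuity and growth conditions, Assumption
\ref{ass:2} holds when $U$ is convex and
\[
f=f_0(t,y,q,z,u)+\int f_1(t,x,y,z(x))\nu(dx),\qquad
l=l_0(t,y,q,z,u)+\int l_1(t,x,y,z(x))\nu(dx),
\]
where $f_0$ is affine in $(q,z,u)$, and $l_0$ is a convex function of $q$, $u$ and
finitely many Teugels coordinates. No convexity is required in $y$, and none at
all of $f_1$ and $l_1$.

Under Assumption \ref{ass:1}, equation \eqref{eq:state} has a unique solution
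$(y^u,q^u,z^u)$. Let $c^u(t)=E_t\int_t^Tl(s,y^u,q^u,z^u,u)ds$ be the remaining
cost. By Lemma \ref{lem:bsde}, for every $u\in\mathcal A$,
\begin{equation}\label{eq:M}
|y^u(t)|^2+|c^u(t)|\le M(t):=CE_t\Big[|\xi|^2+\int_0^T\alpha^2ds\Big],
\qquad 0\le t\le T.
\end{equation}
In particular $J$ is bounded.

\begin{pro}\label{pro}
Find $\bar u\in\mathcal A$ with $J(\bar u)=\inf_{u\in\mathcal A}J(u)$.
\end{pro}

For the remainder of this section the noise is compound Poisson, and
$\lambda=\nu(\R)$. There is then no variable $q$. Let $\HH_j$ be the set of
\emph{histories}
\[
h=(t_1,x_1,\dots,t_j,x_j),\qquad 0<t_1<\dots<t_j<T,
\]
with the finite measure $\pi_j=dt_1\nu(dx_1)\cdots dt_j\nu(dx_j)$. Put $t_h=t_j$.
The set $\HH_0$ consists of the empty history $\emptyset$, which has mass one,
and $t_\emptyset=0$. We write $h\oplus(t,x)$ for $h$ followed by a jump of size
$x$ at time $t$, and $h_t$ for the history of $L$ on $[0,t]$.

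On the event that there are at least $j$ jumps, the law of the first $j$ jumps has
density $e^{-\lambda t_h}$ with respect to $\pi_j$. On the event that there are
exactly $j$ jumps, it has density $e^{-\lambda T}$. Thus an almost sure property
holds on the path with full history $h$, for $\pi_j$-a.e.\ $h$. Up to null sets,
$\xi$ is a Borel function of $h_T$, and predictable maps are Borel functions of
$(h_{t-},t)$ and of their other arguments \cite{Br81}. Accordingly we write
$\xi(h)$, $u(h,t)$, $f(h,t,y,z,u)$, and so on.

Fix a sequence $u^m\in\mathcal A$ and put $X^m=(y^m,c^m)=(y^{u^m},c^{u^m})$.

\begin{lem}\label{lem:ode}
Under Assumption \ref{ass:1}, there are Borel functions such that
$X^m(t)=X^m(h_t,t)$ and the following holds for each $j$ and $\pi_j$-a.e.\ $h$.
The function $X^m(h,\cdot)$ is absolutely continuous on $[t_h,T]$, equals
$(\xi(h),0)$ at $T$, and satisfies, for a.e.\ $t$,
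\begin{equation}\label{eq:ode}
-\dot X^m(h,t)=(f,l)\big(h,t,y^m,\chi_1^m-y^m,u^m\big)
+\int\big(\chi^m(x)-X^m(h,t)\big)\nu(dx),
\end{equation}
where $\chi^m(x)=(\chi^m_1(x),\chi^m_2(x))=X^m(h\oplus(t,x),t)$. Moreover
\[
b(h):=\sup_m\big(|y^m(h,t_h)|^2+|c^m(h,t_h)|\big)
\]
is $\pi_j$-integrable, and for a.e.\ $h$ the functions $X^m(h,\cdot)$ are
uniformly bounded and $\sup_m|\dot X^m(h,\cdot)|$ is integrable.
\end{lem}

\begin{proof}
The martingale part of $c^m$ is an integral against $\tN$ whose integrand is
a.s.\ integrable for $dt\otimes\nu$ \cite{Br81}. Represent the predictable process
$X^m(t-)$ as $X^m(h_{t-},t)$, and define $X^m(h,t_h)$ as the right limit. On the
path with full history $h\oplus(t,x)$, the jump of $X^m$ at $t$ is
$\chi^m(x)-X^m(h,t)$. This identifies the integrand of the martingale part almost
everywhere. On the path with full history $h$ we have $\tN=-\nu(dx)dt$ after
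$t_h$. This gives \eqref{eq:ode} and the terminal condition.

By \eqref{eq:M} and optional sampling at the $j$th jump time, $b$ is
$\pi_j$-integrable. Since $M$ has bounded paths, $\sup_{m,t}|X^m(h,t)|$ is finite
for a.e.\ $h$. Hence
\[
|\dot X^m(h,t)|\le C_h\Big(1+\alpha(h,t)^2+\int b(h\oplus(t,x))\nu(dx)\Big).
\]
By Fubini's theorem, the right side is integrable in $t$ for a.e.\ $h$.
\end{proof}

We extend $X^m(h,\cdot)$ as a constant to $[0,t_h]$, and set it equal to zero for
exceptional $h$. Then $h\mapsto X^m(h,\cdot)$ is a Borel map into
$C([0,T];\R^{n+1})$. Let
\[
\mathcal K(h)=\{\text{cluster points of the sequence }X^m(h,t_h)\}.
\]
This set is nonempty and compact, and
$\operatorname{dist}(v,\mathcal K(h))=\liminf_m|v-X^m(h,t_h)|$ is a Borel
function. The next lemma shows that from any point of $\mathcal K(h)$ one can
follow the equation until the next jump, and land in the next set of the family.

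\begin{lem}\label{lem:closure}
Let Assumptions \ref{ass:1} and \ref{ass:2} hold, and let $\nu$ be atomless. For
each $j$ and $\pi_j$-a.e.\ $h$, every point of $\mathcal K(h)$ is the value at $t_h$
of a uniform cluster point of the sequence $X^m(h,\cdot)$. Every uniform cluster
point $X=(y,c)$ is absolutely continuous, and for a.e.\ $t\in(t_h,T)$ there are
$u\in U$ and $\chi=(\chi_1,\chi_2)\in L^2(\nu;\R^n)\times L^1(\nu)$ such that
\begin{equation}\label{eq:incl}
\left\{\begin{aligned}
&\chi(x)\in\mathcal K(h\oplus(t,x))\quad\nu\text{-a.e.},\\
&-\dot y(t)=f(h,t,y(t),\chi_1-y(t),u)+\int(\chi_1-y(t))d\nu,\\
&-\dot c(t)\ge l(h,t,y(t),\chi_1-y(t),u)+\int(\chi_2-c(t))d\nu .
\end{aligned}\right.
\end{equation}
\end{lem}

\begin{proof}
The first assertion follows from Lemma \ref{lem:ode} and the Arzel\`a--Ascoli
theorem. Fix $h$ and a subsequence along which $X^m(h,\cdot)\to X$ uniformly. All
limits below are taken along this subsequence, while the sets $\mathcal K$ still
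refer to the whole sequence. The derivatives have a common integrable bound, so
$X$ is absolutely continuous and $\dot X^m\to\dot X$ weakly in $L^1$.

Fix $t$ at which all the equations \eqref{eq:ode} hold and
$\int b(h\oplus(t,x))\nu(dx)<\infty$. We omit $(h,t)$ from the notation and write
$\mathcal K_x=\mathcal K(h\oplus(t,x))$. For $v=(v_1,v_2)\in\R^n\times\R$ put
\[
\Phi(x,v)=\big(g(x,y,v_1-y),\ v-X\big),
\]
and define $\Phi^m$ in the same way with $X^m$ in place of $X$. Let $\mathcal I$
be the set of integrals $\int\Phi(x,\chi(x))\nu(dx)$ over measurable selections
$\chi(x)\in\mathcal K_x$. Every $v\in\mathcal K_x$ satisfies
$|v_1|^2+|v_2|\le b(h\oplus(t,x))$. Hence these selections lie in $L^2\times L^1$,
and $\mathcal I$ is compact and convex by Lemma \ref{lem:aumann}.

For $\nu$-a.e.\ $x$ the sequence $\chi^m(x)$ is bounded and its cluster points
lie in $\mathcal K_x$. The functions $\Phi^m(x,\chi^m(x))$ have a common
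$\nu$-integrable bound. By Fatou's lemma and the continuity of $g$, for every
vector $p$,
\[
\limsup_m\int\langle p,\Phi^m(x,\chi^m(x))\rangle\nu(dx)
\le\int\max_{v\in\mathcal K_x}\langle p,\Phi(x,v)\rangle\nu(dx).
\]
The right side is the support function of $\mathcal I$. So the integrals
$\int\Phi^m(x,\chi^m(x))\nu(dx)$ form a bounded sequence whose cluster points all
lie in $\mathcal I$.

Now let
\[
\mathcal G(t)=\big\{(\hat f(y,w,u),r)+a:\ (w,a)\in\mathcal I,\ u\in U,\
r\ge\hat l(y,w,u)\big\}.
\]
This set is closed, being the sum of a compact set and a ray. It is convex by
Assumption \ref{ass:2}(ii) and the convexity of $\mathcal I$. By \eqref{eq:ode},
the compactness of $U$ and the preceding paragraph,
$\operatorname{dist}(-\dot X^m(t),\mathcal G(t))\to0$.

By Mazur's lemma, suitable convex combinations of the tails of $(\dot X^m)$
converge to $\dot X$ almost everywhere. Therefore $-\dot X(t)\in\mathcal G(t)$ for
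a.e.\ $t$, which is \eqref{eq:incl}.
\end{proof}

\section{Necessary and sufficient conditions for existence}

We begin with the existence theorem. Its proof chooses a different subsequence of
the minimizing sequence after each history.

\begin{thm}\label{thm:exist}
Let the noise be compound Poisson with $\nu$ atomless. Under Assumptions
\ref{ass:1} and \ref{ass:2}, Problem \ref{pro} has an optimal control.
\end{thm}

\begin{proof}
Apply the construction of Section 3 to a minimizing sequence $u^m$. Choose
$S_0(\emptyset)=(y_0,c_0)\in\mathcal K(\emptyset)$. Then $c_0+\phi(y_0)=\inf J$.

Suppose that $S_j:\HH_j\to\R^{n+1}$ is Borel and $S_j(h)\in\mathcal K(h)$ for
$\pi_j$-a.e.\ $h$. The set
\[
\Big\{(h,X)\in\HH_j\times C([0,T];\R^{n+1}):\
\liminf_m\sup_t|X(t)-X^m(h,t)|=0,\ X(t_h)=S_j(h)\Big\}
\]
is Borel, and almost all its sections are nonempty by Lemma \ref{lem:closure}.
Lemma \ref{lem:sel} gives a Borel selection $X(h,\cdot)=(y(h,\cdot),c(h,\cdot))$.

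For this selection, the set of $(h,t,u,\chi)$ satisfying \eqref{eq:incl} is
Borel. For the first condition, note that
$\int1\wedge\operatorname{dist}(\chi(x),\mathcal K(h\oplus(t,x)))\nu(dx)$ is Borel
in $(h,t)$ and continuous in $\chi$. By Lemmas \ref{lem:closure} and \ref{lem:sel}
there are Borel functions $\bar u(h,t)\in U$ and $\chi(h,t,x)$ that satisfy
\eqref{eq:incl} for a.e.\ $(h,t)$. Put
\[
S_{j+1}(h\oplus(t,x))=\chi(h,t,x).
\]
This is a selection of $\mathcal K$ almost everywhere on $\HH_{j+1}$, so the
induction continues.

Define the processes
\[
(y(t),c(t))=X(h_t,t),\qquad \bar u(t)=\bar u(h_{t-},t),\qquad
z(t,x)=\chi_1(h_{t-},t,x)-y(t-).
\]
Almost every path has finitely many jumps and passes through no exceptional
history. At a jump of size $x$, the process $y$ jumps by $z(t,x)$. Between jumps
it satisfies the second line of \eqref{eq:incl}. Also $(y(T),c(T))=(\xi,0)$.
Hence $(y,z)$ solves \eqref{eq:state} with the control $\bar u\in\mathcal A$.

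The integrability of $b$ shows that $\int_0^T(\|z\|^2+\|\chi_2-c\|_1)dt<\infty$
a.s. For every $t$, the point $(y(t),c(t))$ is a cluster point of $X^m(t)$, so
$|y|^2+|c|\le M$ by \eqref{eq:M}. Thus $|y|^2$ and $c$ are of class (D). By the
uniqueness statement after Lemma \ref{lem:bsde}, $(y,z)=(y^{\bar u},z^{\bar u})$.

Finally, the third line of \eqref{eq:incl} says that
$c(t)+\int_0^tl(s,y,z,\bar u)ds$ is a local supermartingale. It is of class (D),
so $E\int_0^Tl(s,y,z,\bar u)ds\le c_0$. Consequently
$J(\bar u)\le c_0+\phi(y_0)=\inf J$.
\end{proof}

We next show that no other noise has this property.

\begin{thm}\label{thm:nonexist}
Suppose that the noise is not compound Poisson, or that $\nu$ has an atom. Then
each of the following classes contains a problem that satisfies Assumptions
\ref{ass:1} and \ref{ass:2} and has no optimal control.

{\rm(i)} $n=1$, $f=u$, $\xi=0$, $U$ is an interval, $\phi(y)=2y^2$, and $l$ is
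smooth in $(y,q,z,u)$ and uniformly convex in $(q,z,u)$.

{\rm(ii)} $n=2$, $l=0$, $\xi=0$, $U$ and $\phi$ are convex, and $f$ is smooth in
$y$, affine in $u$ and independent of $(q,z)$.

If the noise is not compound Poisson, the coefficients can be taken deterministic.
\end{thm}

\begin{proof}
We define a stopping time $\tau$ and an event $\Gamma\in\F_\tau$ in two cases.

\emph{Case 1: the noise is not compound Poisson.} Put $\tau=0$ and
$\Gamma=\Omega$.

\emph{Case 2: the noise is compound Poisson and $\nu(\{x_0\})>0$.} Let $\tau$ be
the first jump time and $\Gamma=\{\tau\le T/2,\ \Delta L(\tau)=x_0\}$.

In both cases, for $t>\tau$ on $\Gamma$, set
\[
\vartheta(t)=\frac{\pi}{2(T-\tau)},\qquad
\eta(t)=\cos\big(\vartheta(t)(t-\tau)\big),
\]
and set $\vartheta=\eta=0$ elsewhere. These processes are bounded and predictable.
Take $U=[-\pi/T,\pi/T]$ and
\[
l=|q|^2+\|z\|^2+u^2-2yu-\vartheta(t)^2y^2+\psi(t,y),\qquad
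\psi(t,y)=\frac{(y^2-\eta(t)^2)^2}{1+y^4}.
\]
With $f=u$, $\xi=0$ and $\phi(y)=2y^2$, this problem is in class (i). Assumption
\ref{ass:2} holds with $w=\|z\|^2$.

Here $y(t)=E_t\int_t^Tu\,ds$. It\^o's formula gives
$E\int_0^T(|q|^2+\|z\|^2-2yu)dt=-y(0)^2$, and so
\begin{equation}\label{eq:J}
J(u)=y(0)^2+E\int_0^T\big(u^2-\vartheta^2y^2+\psi(t,y)\big)dt .
\end{equation}
On $\Gamma$, Wirtinger's inequality reads
$\int_\tau^T\vartheta^2(\int_t^Tu\,ds)^2dt\le\int_\tau^Tu^2dt$. Together with the
conditional Jensen inequality, it yields
\begin{equation}\label{eq:lower}
J(u)\ge y(0)^2+E\int_0^T\big(u^21_{\{\vartheta=0\}}+\psi(t,y)\big)dt\ge0 .
\end{equation}

In Case 1, the $\sigma$-field $\F_{T/m}$ carries a random variable with a
continuous law. For $\nu(\R)=\infty$ this is \cite[Theorem 27.4]{Sa99}. It
therefore carries a symmetric random sign $s_m$. Take
$u^m(t)=s_m\vartheta\sin(\vartheta t)1_{\{t>T/m\}}$. Then $y^m(0)=0$, $|y^m|\le1$,
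and $y^m=s_m\eta$ on $[T/m,T]$. By \eqref{eq:J}, $J(u^m)\to0$.

If $J(u)=0$, then \eqref{eq:lower} gives $y(0)=0$ and $|y(t)|=\cos(\pi t/2T)$
almost everywhere. This contradicts the right continuity of $y$ at $0$.

In Case 2, let $s_m(r)=\operatorname{sgn}\sin(mr)$ and
$u^m(t)=s_m(\tau)\vartheta(t)\sin(\vartheta(t)(t-\tau))$. After $\tau$ we have
$y^m=s_m(\tau)\eta$, and this part of the path contributes zero to \eqref{eq:J}.
Before $\tau$,
\[
y^m(t)=\nu(\{x_0\})\int_t^T1_{\{r\le T/2\}}e^{-\nu(\R)(r-t)}s_m(r)dr,
\]
which tends to zero boundedly. Hence again $J(u^m)\to0$.

If $J(u)=0$, then \eqref{eq:lower} and right continuity give $y=0$ before $\tau$,
$u=0$ a.e.\ before $\tau$, and $|y(\tau)|=1_\Gamma$ on $\{\tau<T\}$. Therefore
$|z(\emptyset,t,x)|=1_{\{t\le T/2,\,x=x_0\}}$ almost everywhere. For the empty
history, \eqref{eq:ode} now reads
\[
0=\int z(\emptyset,t,x)\nu(dx)=\pm\nu(\{x_0\})\qquad\text{for a.e. }t\le T/2,
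\]
a contradiction. This proves (i).

For (ii), let $\rho$ be smooth with compact support and $\rho(y)=y^2$ on
$[-\pi,\pi]$. Take $U=\{(u_1,u_2):u_1^2\le u_2\le(\pi/T)^2\}$ and
\[
f=\big(u_1,\ u_2-\vartheta(t)^2\rho(y_1)+\psi(t,y_1)\big),\qquad
\phi(y)=y_1^2+y_2 .
\]
Since $|y_1|\le\pi$, the cost equals $J(u_1)+E\int_0^T(u_2-u_1^2)dt$, with $J$ as
in \eqref{eq:J}. Its infimum is zero and is not attained.
\end{proof}

\begin{cor}\label{cor:main}
Problem \ref{pro} has an optimal control for all data satisfying Assumptions
\ref{ass:1} and \ref{ass:2} if and only if $d=0$, $\sigma=0$, and $\nu$ is finite
and atomless.
\end{cor}

\section{Scalar systems without a comparison theorem}

The counterexamples of Theorem \ref{thm:nonexist} use a running cost or a second
state variable. We now treat the remaining case
\[
n=1,\qquad l=0 .
\]
Throughout this section the noise is arbitrary and only Assumption \ref{ass:1} is
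in force. The problem is to describe the reachable sets
\[
\mathcal R(t)=\{y^u(t):u\in\mathcal A\}\subset L^2(\F_t).
\]

For $\Theta=(y^-,y^+,q^-,q^+,z^-,z^+)$ let
\[
\mathcal V(\Theta)=\big\{v\in L^1(\nu)\cap L^2(\nu):\
0\le v\le(y^+-y^-+z^+-z^-)_+\big\},
\]
and define
\begin{equation}\label{eq:F}
\begin{aligned}
F^+(t,\Theta)&=\sup_{u\in U,\ v\in\mathcal V(\Theta)}
\big\{f(t,y^+,q^+,z^+-v,u)-\|v\|_1\big\},\\
F^-(t,\Theta)&=\inf_{u\in U,\ v\in\mathcal V(\Theta)}
\big\{f(t,y^-,q^-,z^-+v,u)+\|v\|_1\big\}.
\end{aligned}
\end{equation}
The \emph{Bellman system} for $\Theta(t)=(Y^\pm(t-),Q^\pm(t),Z^\pm(t))$ is
\begin{equation}\label{eq:bellman}
dY^\pm(t)=-F^\pm(t,\Theta(t))dt+Q^\pm(t)dW(t)+\int Z^\pm(t,x)\tN(dt,dx),\qquad
Y^\pm(T)=\xi .
\end{equation}
The function $v$ acts as a second control. A state at one end of $[Y^-,Y^+]$ is
sent, by a jump of size $x$, to distance $v(x)$ from that end.

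\begin{lem}\label{lem:F}
The system \eqref{eq:bellman} has a unique solution in $S^2\times M^2\times M^2$.
The extrema in \eqref{eq:F}, and whether they are attained, do not change if one
also requires $\nu(v>0)\le K^2$.
\end{lem}

\begin{proof}
Let $r\in L^1(\nu)$ satisfy $0\le r\le\delta+\rho$, where $\delta\ge0$ is a
constant and $0\le\rho\in L^2(\nu)$. Since
$\|r\wedge\delta\|^2\le\delta\|r\|_1$ and $(r-\delta)_+\le\rho$,
\begin{equation}\label{eq:key}
K\|r\|-\|r\|_1\le K\|\rho\|+K\sqrt{\delta\|r\|_1}-\|r\|_1
\le K\|\rho\|+K^2\delta/4 .
\end{equation}
Given $v\in\mathcal V(\Theta)$ and another point $\bar\Theta$, let
$\bar v=v\wedge(\bar y^+-\bar y^-+\bar z^+-\bar z^-)_+\in\mathcal V(\bar\Theta)$.
Apply \eqref{eq:key} to $r=v-\bar v$, with $\delta=\sum_\pm|y^\pm-\bar y^\pm|$ and
$\rho=\sum_\pm|z^\pm-\bar z^\pm|$. This gives
$F^+(t,\Theta)\le F^+(t,\bar\Theta)+C|\Theta-\bar\Theta|$, and likewise for
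$-F^-$. Since $|F^\pm(t,0)|\le\alpha(t)$, both maps are finite and Lipschitz.

They are predictable. Indeed, it suffices to use a countable dense subset of $U$
and the functions $v_j\wedge(y^+-y^-+z^+-z^-)_+$, where $(v_j)$ is dense in the
positive cone of $L^1\cap L^2$. Hence Lemma \ref{lem:bsde} applies.

Now suppose that $\nu(v>0)>K^2$. Let $s=\inf\{a>0:\nu(v>a)\le K^2\}$, which is
positive, and put $r=v\wedge s$. Then $\|r\|_1\ge K^2s$, so
$K^2\|r\|^2\le K^2s\|r\|_1\le\|r\|_1^2$. Thus $v-r=(v-s)_+$ is at least as good as
$v$ in both extrema, and $\nu(v-r>0)\le K^2$.
\end{proof}

From now on $F^\pm$ and $\mathcal V$ are evaluated along the solution of
\eqref{eq:bellman}, and $D=Y^+-Y^-$. The next lemma replaces the comparison
theorem.

\begin{lem}\label{lem:sandwich}
For every $u\in\mathcal A$ we have $Y^-\le y^u\le Y^+$.
\end{lem}

\begin{proof}
Write $(y,q,z)$ for the state and $f$ for the generator along it. Put
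\[
a=y-Y^+,\qquad A=z-Z^+,\qquad b=Y^--y,\qquad B=Z^--z .
\]
The jumps of $a_+$ and $b_+$ are given by $A'=(a+A)_+-a_+$ and $B'=(b+B)_+-b_+$.
With $v_0=(a+A)_-$, we have the identity
\[
(a+A)_+^2-a_+^2-2a_+A=(A')^2+2a_+v_0 .
\]
It\^o's formula for the function $a\mapsto a_+^2$ \cite[Section IV.7]{Pr05} gives
$Ea_+(t)^2=E\int_t^TI_a\,ds$, where
\[
I_a=1_{\{a>0\}}\Big[2a\big(f-F^+-\|v_0\|_1\big)-|q-Q^+|^2\Big]-\|A'\|^2 .
\]

Suppose that $a>0$. Then $v_0\le|A|1_{\{|A|>a\}}$, so $v_0\in L^1\cap L^2$, and
$A+v_0=A'$. Let
\[
v=v_0\wedge(D+Z^+-Z^-)_+\in\mathcal V,\qquad r=v_0-v .
\]
Where $v_0>0$ we have $D+Z^+-Z^-=v_0-(b+B)$. Therefore
$0\le r\le(b+B)_+\le b_++|B'|$. Test the supremum in \eqref{eq:F} with $(u,v)$.
Since $z-(Z^+-v)=A'-r$, inequality \eqref{eq:key} gives
\begin{align*}
f-F^+-\|v_0\|_1&\le K\big(a+|q-Q^+|+\|A'\|\big)+K\|r\|-\|r\|_1\\
&\le K\big(a+|q-Q^+|+\|A'\|+\|B'\|\big)+K^2b_+/4 .
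\end{align*}
By Young's inequality,
\[
I_a\le C(a_+^2+b_+^2)-\tfrac12\|A'\|^2+\tfrac12\|B'\|^2 .
\]
This also holds when $a\le0$.

The same argument applies to $b$, using the infimum in \eqref{eq:F}, and exchanges
the roles of $A'$ and $B'$. Adding the two estimates, we obtain
$E(a_+^2+b_+^2)(t)\le C\int_t^TE(a_+^2+b_+^2)ds$. Gronwall's inequality completes
the proof.
\end{proof}

Conversely, every point between the two bounds can be approached. We say that
\emph{the extrema are attained} if both the supremum and the infimum in
\eqref{eq:F} are attained $dt\otimes dP$-a.e.\ along the solution of
\eqref{eq:bellman}.

\begin{lem}\label{lem:steer}
Let $\eta$ be $\F_t$-measurable with $Y^-(t)\le\eta\le Y^+(t)$. For every
$\varepsilon>0$ there is $u\in\mathcal A$ with $|y^u(t)-\eta|\le C\varepsilon$
a.s. If the extrema are attained, this also holds for $\varepsilon=0$.
\end{lem}

\begin{proof}
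By Lemmas \ref{lem:F} and \ref{lem:sel}, choose predictable pairs $(u^\pm,v^\pm)$
in $U\times\mathcal V$ that realize $F^\pm$ to within $\varepsilon$ almost
everywhere, with $\nu(v^\pm>0)\le K^2$. Then
$\|v^\pm\|\le KD+\|Z^+-Z^-\|$ a.e., so $v^\pm\in M^2$. Call a jump time $s$ of $L$
a \emph{switching time} if $(v^++v^-)(s,\Delta L(s))>0$. The expected number of
switching times is at most $2K^2T$.

We construct a process $y$ forward from $y(t)=\eta$ by alternating two phases.
Suppose that it has been built up to a stopping time $\tau$, with
$Y^-(\tau)\le y(\tau)\le Y^+(\tau)$.

\emph{Interior phase.} If $y(\tau)\in\{Y^-(\tau),Y^+(\tau)\}$, put $\rho=\tau$.
Otherwise fix $u_0\in U$. Write $Y^\theta=\theta Y^++(1-\theta)Y^-$, and define
$Q^\theta$, $Z^\theta$, $F^\theta$ similarly. Solve the random ordinary
differential equation
\[
\dot\theta(s)=\frac{F^\theta(s)-f(s,Y^\theta(s),Q^\theta(s),Z^\theta(s),u_0)}{D(s)},
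\qquad \theta(\tau)=\frac{y(\tau)-Y^-(\tau)}{D(\tau)},
\]
until the first time $\rho_j\ge\tau$ at which $\theta\in\{0,1\}$ or $D\le1/j$.
We have $\rho_j\le T$ because $D(T)=0$. While $D>1/j$, the right side is
integrable in $s$ and Lipschitz in $\theta$ with a pathwise integrable constant.
So there is a unique solution, and it is continuous and adapted.

By the product rule, $y=Y^{\theta}$ satisfies the differential equation in
\eqref{eq:state} on $[\tau,\rho_j]$, with $(q,z,u)=(Q^\theta,Z^\theta,u_0)$. Since
$0\le\theta\le1$, the integrands have a common bound in $M^2$. The equation
therefore extends $y$ up to $\rho=\lim_j\rho_j$.

We claim that $y(\rho)\in\{Y^-(\rho),Y^+(\rho)\}$. If $\rho_j=\rho$ for some $j$,
then $\theta(\rho)\in\{0,1\}$ or $D(\rho)=0$, and the claim follows. If
$\rho_j<\rho$ for all $j$, then $D(\rho_j)\le1/j$ for all $j$, and hence
$y(\rho-)=Y^\pm(\rho-)$. On this event $L$ a.s.\ does not jump at $\rho$, by
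quasi-left-continuity. So $y(\rho)=Y^\pm(\rho)$.

\emph{Boundary phase.} Let $\tau'$ be the first switching time strictly after
$\rho$, or $T$ if there is none. If $y(\rho)=Y^+(\rho)$, set on $(\rho,\tau']$
\[
y(s)=Y^+(s)-\int_{(\rho,s]}\!\int v^+dN,\qquad (q,z,u)=(Q^+,Z^+-v^+,u^+).
\]
Then $y=Y^+$ before $\tau'$, and
\[
dy=-\big(F^++\|v^+\|_1\big)ds+q\,dW+\int z\,d\tN .
\]
The quantity $F^++\|v^+\|_1$ differs from $f(s,y,q,z,u)$ by at most $\varepsilon$
almost everywhere. The constraint $v^+\in\mathcal V$ gives
$0\le Y^+(\tau')-y(\tau')\le D(\tau')$.

If instead $y(\rho)=Y^-(\rho)<Y^+(\rho)$, use
$y=Y^-+\int\!\!\int v^-dN$ and $(q,z,u)=(Q^-,Z^-+v^-,u^-)$. In both cases we can
start again from $\tau'$.

Each cycle ends at a new switching time or at $T$. Hence $T$ is reached a.s.\ in
finitely many cycles. The process $y$ stays between $Y^-$ and $Y^+$, so $y(T)=\xi$.
Thus $(y,q,z)$ is the square-integrable solution on $[t,T]$ of a BSDE with
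generator $f(s,\cdot,u(s))+e(s)$, where $|e|\le\varepsilon$. Extend $u$ by $u_0$
on $[0,t]$. Lemma \ref{lem:bsde} gives $|y^u(t)-\eta|\le C\varepsilon$.
\end{proof}

The next lemma shows that an extremal control must begin with a boundary phase.

\begin{lem}\label{lem:necessary}
Suppose that $y^u(t)=Y^+(t)$ a.s. Then there is a stopping time $\tau>t$, possibly
infinite, with $P(\tau\le t+\delta)\le K^2\delta$ for all $\delta>0$, such that the
pair $(u,Z^+-z^u)$ attains the supremum in \eqref{eq:F} a.e.\ on
$(t,\tau\wedge T)$. The symmetric statement holds for $Y^-$.
\end{lem}

\begin{proof}
Put $G=Y^+-y^u$, $S=Q^+-q^u$ and $R=Z^+-z^u$. Then
\[
dG=(f-F^+)ds+S\,dW+\int R\,d\tN,\qquad G(t)=0 .
\]
By Lemma \ref{lem:sandwich}, $0\le G\le D$. Applying this at the jump times and
compensating, we get
\begin{equation}\label{eq:R}
0\le G(s-)+R\le D(s-)+Z^+-Z^-\qquad ds\otimes d\nu\otimes dP\text{-a.e.}
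\end{equation}

The function $a\mapsto\|(R/a)\wedge1\|$ is continuous and nonincreasing on
$(0,\infty)$, and it tends to zero. Let $\kappa$ be the infimum of those $a$ for
which it is at most $K$. If $\kappa>0$, put $v=(R-\kappa)_+$ and
$\gamma=(R/\kappa)\wedge1$, so that $\|\gamma\|=K$. If $\kappa=0$, then $R\ge0$
and $\nu(R>0)\le K^2$, and we put $v=R$ and $\gamma=1_{\{R>0\}}$.

In both cases $\gamma$ is predictable, $v\in\mathcal V$ by \eqref{eq:R}, and
\[
\gamma\le1,\qquad\|\gamma\|\le K,\qquad K\|R-v\|+\|v\|_1=\int\gamma R\,d\nu .
\]
Let $\beta=KS/|S|$, with $0/0=0$. Testing the supremum with $(u,v)$ gives
\[
f-F^+\le KG+\langle\beta,S\rangle+\int\gamma R\,d\nu .
\]
Let $\mathcal E\ge0$ be the stochastic exponential of
$-\int_t^\cdot\beta\,dW-\int_t^\cdot\!\int\gamma\,d\tN$. By the product rule,
$e^{-Ks}\mathcal E(s)G(s)$ is a nonnegative local supermartingale that starts from
zero. It therefore vanishes.

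The process $\mathcal E$ is positive before the first jump time $\tau>t$ at which
$\gamma(\tau,\Delta L(\tau))=1$. Since $\nu(\gamma=1)\le K^2$, this time satisfies
the stated bound. Hence $G=0$ on $[t,\tau\wedge T)$.

On $(t,\tau\wedge T]$ we have $R\ge0$ by \eqref{eq:R}, and at most one jump has
$R>0$. So $E\int_t^{\tau\wedge T}\nu(R>0)ds\le1$. By the Cauchy--Schwarz
inequality $R$ is integrable there, and thus $R\in\mathcal V$. Before
$\tau\wedge T$ the equation for $G$ becomes
$0=(f-F^+-\|R\|_1)ds+S\,dW$. Therefore $S=0$ and $F^+=f-\|R\|_1$ a.e., as
required.
\end{proof}

\begin{thm}\label{thm:bellman}
Let $n=1$ and $l=0$, and let Assumption \ref{ass:1} hold.

{\rm(i)} For every $t$, the closure of $\mathcal R(t)$ in $L^2(\F_t)$ is
$\{\eta:Y^-(t)\le\eta\le Y^+(t)\}$.

{\rm(ii)} The set $\mathcal R(0)$ contains the open interval $(Y^-(0),Y^+(0))$,
and
\[
\inf_{u\in\mathcal A}J(u)=\min_{Y^-(0)\le y\le Y^+(0)}\phi(y).
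\]

{\rm(iii)} The sets $\mathcal R(t)$ are closed for all $t$ if and only if the
extrema are attained. In that case Problem \ref{pro} has an optimal control.
\end{thm}

\begin{proof}
Lemmas \ref{lem:sandwich} and \ref{lem:steer} give (i), the formula in (ii), and
the ``if'' part of (iii). When $\mathcal R(0)$ is closed it is compact, and an
optimal control exists.

For $u,\bar u\in\mathcal A$, let $u^s$ equal $u$ on $[0,s]$ and $\bar u$ on
$(s,T]$. By Lemma \ref{lem:bsde}, the map $s\mapsto y^{u^s}(0)$ is continuous. So
$\mathcal R(0)$ is connected, and (ii) follows.

Finally, suppose that every $\mathcal R(t)$ is closed, so that it contains
$Y^+(t)$. The set of $(s,\omega)$ at which the supremum is not attained is
measurable for the completed product measure, by Lemma \ref{lem:sel}. By Lemma
\ref{lem:necessary}, its intersection with $[t,t+\delta]\times\Omega$ has measure
at most $K^2\delta^2$. Summing over a partition of $[0,T]$ with step $\delta$
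bounds its measure by $K^2T\delta$. Hence it is a null set. The infimum is treated
in the same way.
\end{proof}

We can now give conditions for existence in terms of the data. Consider the
following property of the L\'evy measure:
\begin{equation}\label{eq:atomic}
\nu\text{ is purely atomic, and }
\sum_{x:\ \nu(\{x\})\le a}\nu(\{x\})<\infty\text{ for every }a>0 .
\end{equation}
For finite $\nu$ this only says that $\nu$ is purely atomic.

\begin{thm}\label{thm:scalar}
Let $n=1$ and $l=0$, and let Assumption \ref{ass:1} hold. Then
$\mathcal R(0)=[Y^-(0),Y^+(0)]$, and Problem \ref{pro} has an optimal control, in
each of the following cases.

{\rm(a)} The generator $f$ is sequentially continuous in $(z,u)$ when $L^2(\nu)$
carries its weak topology. This is so if $f$ involves only finitely many Teugels
coordinates.

{\rm(b)} The L\'evy measure satisfies \eqref{eq:atomic}.

Conversely, if \eqref{eq:atomic} fails, there is a convex Lipschitz function
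$\Psi$ on $L^2(\nu)$ such that the problem with $f=u+\Psi(z)$, $U=[0,1]$, $\xi=0$
and $\phi(y)=-y$ has no optimal control.
\end{thm}

\begin{proof}
By Theorem \ref{thm:bellman}, it is enough to show that the extrema are attained.
Fix $(t,\omega)$ and an extremizing sequence $(u_m,v_m)$ with $\nu(v_m>0)\le K^2$.
This sequence is bounded in $L^2(\nu)$. We may assume that $u_m\to u$ and that
$v_m\to v$ weakly. Then $\|v\|_1\le\liminf\|v_m\|_1<\infty$ and $v\in\mathcal V$.
In case (a), the pair $(u,v)$ therefore attains the extremum.

In case (b), every $v_m$ is carried by the atoms of mass at most $K^2$. These form
a countable set of finite measure, and on it the $v_m$ have a common bound in
$L^2$. By a diagonal argument and dominated convergence, a subsequence converges
in $L^1\cap L^2$. Again the extremum is attained.

Now let \eqref{eq:atomic} fail, and put $\theta_m=1-1/m$. Suppose first that $\nu$
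is atomless on a set $I$ with $0<\nu(I)<\infty$. Let $r_m$ be independent
symmetric signs on $I$ for the normalized measure, and put
\[
\Psi(z)=-\int_Iz\,d\nu+\sup_m\frac{2\theta_m}{\nu(I)}\Big|\int_Ir_mz\,d\nu\Big|,
\qquad A_m=\{x\in I:r_m(x)=1\}.
\]
Otherwise, for some $a$, the atoms of mass at most $a$ have infinite total mass.
Choose disjoint sets $A_m$ with $1\le\nu(A_m)\le a+1$, and put
\[
\Psi(z)=\sup_m\Big(1+\frac{\theta_m}{\nu(A_m)}\Big)\Big|\int_{A_m}z\,d\nu\Big| .
\]

In both cases $\Psi$ is convex and Lipschitz, and $\Psi(0)=0$. Let $\delta>0$ be a
constant, and let $v\in L^1\cap L^2$ with $0\le v\le\delta$. Then
$\Psi(-v)-\|v\|_1\le\sup_m\theta_me_m(v)$, where $e_m(v)$ stands for
$2|\int_Ir_mv\,d\nu|/\nu(I)$ in the first case and for
$\int_{A_m}v\,d\nu/\nu(A_m)$ in the second. We have $e_m(v)\le\delta$ and
$e_m(v)\to0$. Hence $\Psi(-v)-\|v\|_1<\delta$. On the other hand,
$v=\delta1_{A_m}$ gives at least $\theta_m\delta$. So the supremum over $v$ equals
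$\delta$ and is not attained.

The data are deterministic, so $Q^\pm=0$ and $Z^\pm=0$. The constant controls $0$
and $1$ show that $D(t)\ge T-t$. Thus the supremum in \eqref{eq:F} is attained at
no $t<T$. By Lemma \ref{lem:necessary}, $Y^+(0)\notin\mathcal R(0)$, and there is
no optimal control.
\end{proof}

Suppose that $f(t,y,q,z-v,u)-\|v\|_1\le f(t,y,q,z,u)$ for all nonnegative
$v\in L^1\cap L^2$, as is the case under the usual hypotheses for comparison. Then
$v=0$ is optimal in \eqref{eq:F}, and \eqref{eq:bellman} splits into the two
equations of \cite{KPQ97,QS13}. Otherwise the coupling can change the value, as
the following example shows.

\begin{exa}
Let $f=u+K\|z\|$, $U=[0,1]$ and $\xi=0$. Suppose that $\nu(A)=K^2/4$ for some set
$A$, which is true for every $K$ if $\nu$ is infinite and atomless. Maximizing $f$
pointwise in $u$ gives $u\equiv1$ and $y(0)=T$.

However, \eqref{eq:key} shows that $F^+=1+K^2D/4$, attained at $v=D1_A$, while
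$F^-=0$. Hence $Y^-=0$ and
\[
\max_{u\in\mathcal A}y^u(0)=Y^+(0)=\frac4{K^2}\big(e^{K^2T/4}-1\big)>T .
\]
A maximizing control equals $1$ until the first jump of $L$ with size in $A$, and
equals $0$ afterwards.
\end{exa}

To sum up, Filippov's theorem extends to backward systems under Assumptions
\ref{ass:1} and \ref{ass:2} exactly when the noise is compound Poisson with an
atomless jump law. For scalar systems without running cost, the value is given for
every noise by the Bellman system \eqref{eq:bellman}. When its extrema are
attained, the proof of Lemma \ref{lem:steer} constructs an optimal control.

\end{document}
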